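# THE DEGREE GROWTH OF THE RELAXATION METHOD FOR MATRIX SCALING AND ITS APPLICATION TO EXACT COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For prescribed row and column sums, Bregman's entropy relaxation method is a rational map. We put all its iterates in lowest terms and find their exact degrees, for every nonnegative matrix with a connected pattern and no proportional rows or columns. The degrees depend only on the positions of the zeros, and their growth rate $\lambda$ is given by an explicit determinant. For strictly totally positive matrices we find all the dynamical degrees. For rational data that admit a solution with the given pattern, and any $\varepsilon>0$, the bit length of the iterates grows at a rate between $\lambda-\varepsilon$ and $\lambda$ for a density-one set of integer starting vectors. The rate is exactly $\lambda$ on such a set if the eigenvalues at the limit are multiplicatively independent.

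---

Consider a nonnegative matrix $P=(p_{ij})$ with $m\ge2$ rows and $n\ge2$ columns. Its rows and columns form the two vertex classes $I$, $J$ of a bipartite graph $G$, the **pattern**, in which $i\sim j$ when $p_{ij}>0$. Put $p_{ji}=p_{ij}$. To each vertex $i$ assign a number $c_i>0$, the required sum of that row or column. We assume throughout:

(I). The graph $G$ is connected.

(II). No two rows of $P$ are proportional, and no two columns are proportional.

Let $V_t=I$ for odd $t$ and $V_t=J$ for even $t$. Starting from $u^0=v=(v_j)_{j\in J}$, define
$$y_i^t=\sum_{j\sim i}p_{ij}u_j^{t-1},\qquad u_i^t=\frac{c_i}{y_i^t}\qquad(i\in V_t,\ t\ge1).\tag{1}$$
The matrices $x^t_{ij}=p_{ij}u_i^tu_j^{t-1}$ arise from $(p_{ij}v_j)$ by fitting rows and columns in turn. This is the method of Sheleikhovsky, the last example in Bregman's note ⁽¹⁾, also known as Sinkhorn's iteration ⁽²⁾. Conditions (I) and (II) are harmless. Components of $G$ evolve separately, and proportional rows or columns act as a single one with their required sums added.

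Bregman observed that entropy projections onto constraints with coefficients 0 and 1 need only rational operations. We ask how complicated the resulting rational functions become when the method is iterated. Do they cancel enough, at least for special data, to make exact computation cheap?

The algebraic nature of the limit has been studied in ⁽³⁾ and ⁽⁴⁾, but the degrees of the iterates do not seem to have been determined. Degree growth as a measure of complexity is discussed in ⁽⁵⁾. Birational compositions of a linear map with coordinatewise inversion are treated in ⁽⁶⁾, and the standard test used there also gives the first growth rate for an invertible positive $P$. Here the shape, rank and zeros of $P$ are arbitrary. We follow zeros and poles through the iteration, as in Halburd's method ⁽⁷⁾, and use positivity to exclude every accidental cancellation.

Let $r=\operatorname{rank}P$ and $d=r-1\ge1$. Put $P_t=P$ for even $t$ and $P_t=P^{\mathsf T}$ for odd $t$. Let $L_t\subset\mathbb C^{V_t}$ be the image of $P_{t-1}$, and let $L_t^\circ$ be the set of its points with no zero coordinate. Then $y^{t+1}=\varphi_t(y^t)$, where
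$$\varphi_t:L_t^\circ\to L_{t+1},\qquad \varphi_t(y)=P_t(c/y),$$
and division is coordinatewise. Let $K_t$ be the closure of $\{c/y:y\in L_t^\circ\}$. The first lemma is a known property of reciprocal linear spaces (cf. ⁽⁸⁾).

**Lemma 1.** *If $z\in K_t$ and $z\ne0$, then $P_tz\ne0$. Every fibre of $\varphi_t$ is finite.*

**Proof.** Let $A$ be the support of $z$. The projection of $L_t$ to $\mathbb C^A$ is closed, so some $y\in L_t$ has $y_i=c_i/z_i$ for $i\in A$. Then $\sum z_iy_i=\sum_{i\in A}c_i>0$. Since $L_t$ is the image of $P_t^{\mathsf T}$, it follows that $P_tz\ne0$.

By homogeneity, $\|P_tz\|\ge\delta\|z\|$ on the closed cone $K_t$ for some $\delta>0$. The fibres of $P_t$ on $K_t$ are therefore compact affine algebraic sets, and so are finite. ∎

Write $i\preceq l$ if every neighbour of $i$ is a neighbour of $l$. Let $E$ be the identity matrix of order $m+n$ and $M$ the adjacency matrix of $G$. Put $Q_{il}=1$ if $i\preceq l$ and $i\ne l$, and $Q_{il}=0$ otherwise. Define integer matrices by
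$$S_{-1}=0,\qquad S_0=E,\qquad S_t=MS_{t-1}-QS_{t-2}.$$
Define rational functions $\tau_i^t(v)$, for $t\ge1$ and $i\in V_t$, successively from
$$y_i^t=\tau_i^t\,\frac{\prod_{s=t-2,\,t-4,\dots}\ \prod_{l\succeq i}\tau_l^s}{\prod_{s=t-1,\,t-3,\dots}\ \prod_{j\sim i}\tau_j^s},\tag{2}$$
where only $s\ge1$ occur.

**Theorem 1.** *For every $P$ satisfying (I), (II) and every positive $c$:*

1. *The $\tau_i^t$ are pairwise coprime homogeneous polynomials with nonnegative coefficients. Thus (2) is in lowest terms.*
2. *For $t\ge1$, the degree of $u_i^t$ as a rational function of $v_j$ equals $(MS_{t-1})_{ij}$.*

**Proof.** Fix an irreducible hypersurface $Z\subset\mathbb C^n$, and let $\operatorname{ord}$ denote the order of vanishing along it. If all $y_i^t$ have order zero, so do all $\tau_i^t$.

Otherwise let $s$ be the first time at which some coordinate $\eta=y_l^s$ has order $e\ne0$. On a dense open part of $Z$, the vectors $y^1,\dots,y^{s-1}$ have no zero coordinate and $y^s$ is regular. Hence $e>0$. By Lemma 1, the fibres of $v\mapsto y^s$ on this part have dimension at most $n-r$. The image of $Z$ is therefore dense in the hyperplane
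$$\Pi=\{y\in L_s:y_l=0\}.$$
We may thus regard rational functions on $\Pi$ as rational functions on $Z$. By (II), no other coordinate vanishes identically on $\Pi$, so $\operatorname{ord}y_i^s=0$ for $i\ne l$.

Apply $P_{s-1}$ to the vector that equals 0 at the neighbours of $l$ and 1 elsewhere. This gives a point $y^\circ\in\Pi$ with $y_i^\circ>0$ whenever $i\not\preceq l$.

Say that a rational function $F(v)$ has **type** $q$ if $F/\eta^q$ restricts on $Z$ to a rational function on $\Pi$ that is regular and positive at $y^\circ$. Such a function has order $qe$. Its reciprocal has type $-q$, and adding a function of higher order does not change its type. A positive linear combination of functions that have types has the least of these types.

The function $u_l^s$ has type $-1$. All other $u_i^s$ have order zero, and those with $i\not\preceq l$ have type 0. So $y_j^{s+1}$ has type $-1$ if $j\sim l$. If $j\not\sim l$, every neighbour $i$ of $j$ satisfies $i\not\preceq l$, and $y_j^{s+1}$ has type 0. Consequently $y_i^{s+2}$ has type 1 if $i\preceq l$ and type 0 otherwise. A vertex has a neighbour $i\preceq l$ exactly when it is adjacent to $l$, so these two distributions of types alternate from then on.

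The orders just found are those given by (2) when $\operatorname{ord}\tau_l^s=e$ and every other $\tau$ has order zero. Since (2) determines the orders of the $\tau$ successively, these are their actual orders. Thus no $\tau$ has a pole along $Z$, and at most one vanishes there. This proves that they are pairwise coprime polynomials.

By (1) and (2) they are homogeneous, and positive for $v>0$. If all $\operatorname{Re}v_j>0$, then all $\operatorname{Re}y_i^t>0$, and by induction no $\tau$ vanishes. The nonzero coefficients of a homogeneous polynomial with this property have a common argument (⁽⁹⁾, Theorem 6.1). Assertion 1 follows.

Now fix $j\in J$ and let $e^0$ be the $j$-th unit vector. For $t\ge1$ put $e_i^t=\deg_{v_j}\tau_i^t$ on $V_t$ and $e_i^t=0$ elsewhere. Put $f^t=e^t+e^{t-2}+\cdots$, ending with $e^1$ or $e^0$, and $f^{-1}=0$.

Let $v_j\to+\infty$ with the other variables positive. No cancellation occurs in (1). The vector of growth exponents of $y^t$ is therefore $Me^0$ for odd $t$ and $-(E+Q)e^0$ for even $t$. Comparison with (2) gives, for both parities,
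$$e^t+(E+Q)f^{t-2}=Mf^{t-1}.$$
Hence $f^t=Mf^{t-1}-Qf^{t-2}$, that is,
$$(S_t)_{ij}=e_i^t+e_i^{t-2}+\cdots.\tag{3}$$
As a function of $v_j$, the fraction (2) has $(Mf^{t-1})_i$ poles, counting multiplicities and the point at infinity. This is assertion 2. ∎

By Lemma 1, the $\varphi_t$ induce dominant rational maps between $d$-dimensional projective spaces. One cycle of the method is the map
$$T=\varphi_2\circ\varphi_1:\mathbb P(L_1)\dashrightarrow\mathbb P(L_1).$$
For such a map, with closed graph $\Gamma$, put $\deg_q=\Gamma\cdot H^{d-q}H'^{\,q}$, where $H,H'$ are the hyperplane classes of source and target. In particular $\deg_1$ is the degree of the coprime forms that define the map. These numbers are submultiplicative under composition and log-concave in $q$ (see ⁽¹⁰⁾, ⁽¹¹⁾). The **dynamical degrees** are
$$\lambda_q=\lim_{k\to\infty}(\deg_qT^k)^{1/k}=\inf_k(\deg_qT^k)^{1/k}.$$
We write $\lambda=\lambda_1$. Its logarithm is called the algebraic entropy.

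**Theorem 2.** *Under conditions (I), (II):*

1. *$\lambda=\rho^2$, where $\rho$ is the largest real root of*
$$\det(z^2E-zM+Q)=0.\tag{4}$$
2. *If the pattern of a second matrix satisfying (I), (II) is a subgraph of $G$, its growth rate is at most $\lambda$.*
3. *$\lambda\le(m-1)(n-1)$, with equality for positive $P$. If $m=n=2$ then $\lambda=1$, and in all other cases $\lambda\ge2$.*

**Proof.** By (3), applied to $P$ and to $P^{\mathsf T}$, all $S_t$ are nonnegative and the diagonal entries of $S_{2k}$ are at least 1. Also
$$\sum_{t\ge0}S_tz^t=(E-zM+z^2Q)^{-1}.$$
The radius of convergence is at most 1 and equals the least modulus of a zero of $\det(E-zM+z^2Q)$. By Pringsheim's theorem it is itself such a zero. Thus $\limsup\|S_t\|^{1/t}=\rho\ge1$.

Clear the denominators in (2). The polynomial $\tau_i^t$ divides the $i$-th coordinate and is prime to the others, so
$$\max_i\deg\tau_i^t\le\deg_1(\varphi_{t-1}\circ\dots\circ\varphi_1)\le\sum_{s\le t}\sum_i\deg\tau_i^s.$$
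The total degree of a polynomial lies between the maximum and the sum of its partial degrees. By (3), the columns of $S_t$ indexed by $J$ therefore have upper growth rate $\sqrt\lambda$. Transposing $P$ replaces $T$ by $\varphi_1\circ\varphi_2$, which has the same $\lambda$ by submultiplicativity. So the same holds for the columns indexed by $I$. This proves assertion 1.

Let the second matrix have pattern $G'\subset G$. Approximate it, extended by zeros, by matrices with pattern $G$ that satisfy (II). This is possible because (II) fails only on a proper algebraic subset. At the same time let $c_l\to0$ at the vertices outside $G'$.

Take $v>0$, a vertex $i$ of $G'$ and a neighbour $l$ outside $G'$. Then $p_{il}u_l^0\to0$ if $l\in J$, and $p_{il}u_l^t\le c_l/u_i^{t-1}$ for $t\ge1$. By induction on $t$, the multipliers at the vertices of $G'$ tend to those of the second matrix. A finite pointwise limit of rational functions of one variable cannot have higher degree if it is rational: normalize the coefficients and pass to a subsequence. By Theorem 1, applied also to the transposes, the entries of $MS_{t-1}$ do not increase on passing to $G'$. Their upper growth rate is $\rho$, so assertion 2 follows.

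For positive $P$, we have $M=0$ and $Q=-E$ on vectors with zero sums over both $I$ and $J$. The vectors constant on $I$ and on $J$ contribute to (4) the factor
$$(z^2+m-1)(z^2+n-1)-mnz^2=(z^2-1)\bigl(z^2-(m-1)(n-1)\bigr).$$
With assertion 2 this gives the upper bound, the equality for positive $P$, and the case $m=n=2$.

If $m+n\ge5$, then $G$ contains a path with five vertices. Otherwise it would be a tree of diameter at most 3, two of its leaves would share a neighbour, and (II) would fail. For this path the matrix in (4) annihilates $(0,1,\sqrt2,1,0)$ at $z=\sqrt2$. Hence $\lambda\ge2$. ∎

Thus, beyond the $2\times2$ case, no special choice of entries or required sums subject to (I), (II) makes the degrees grow polynomially. Even a drop in rank leaves them unchanged. A stronger form of positivity determines the higher degrees as well.

**Theorem 3.** *Suppose that all minors of $P$ are positive. Then for every positive $c$, all $k\ge1$ and $0\le q\le\min(m,n)-1$,*
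$$\deg_qT^k=\left[\binom{m-1}{q}\binom{n-1}{q}\right]^k.$$

**Proof.** Any $r$ coordinates are independent on $L_t$. By ⁽¹³⁾, the bidegrees of the graph of coordinatewise inversion on $\mathbb P(L_t)$ are the absolute values of the coefficients of the reduced characteristic polynomial of its coordinate hyperplanes. For hyperplanes in general position these are $\binom{|V_t|-1}{q}$. By Lemma 1 the projection $P_t$ has no base point on $\mathbb P(K_t)$, so these numbers equal $\deg_q\varphi_t$. It remains to show that they multiply under composition.

Let $\Gamma_s$ be the closed graph of $\varphi_s$. Call a sequence of projective points $(y^1,\dots,y^t)$ a **chain** if $(y^s,y^{s+1})\in\Gamma_s$ for all $s<t$. Call $s<t$ **singular** if the set $A$ of zero coordinates of $y^s$ is nonempty. In that case $|A|\le d$, and $y^{s+1}=P_sz$ with $z$ supported in $A$. To see this, approximate $y^s$ by points $y\in L_s^\circ$, normalize $c/y$ to unit length, and apply Lemma 1 to a limit. We shall show that the chains with a singular time form a set of dimension less than $d$.

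For $1\le a\le d$, let $C_a$ be the closed cone of complex vectors $z$ such that, for every $\gamma\in\mathbb C$, the vector $\operatorname{Re}(\gamma z)$ has at most $a-1$ sign changes, zeros being ignored. It contains all vectors supported on $a$ coordinates. It is preserved by $z\mapsto c/z$, since
$$\operatorname{Re}(\gamma/z_i)=\operatorname{Re}(\bar\gamma z_i)/|z_i|^2.$$
By the variation diminishing theorem (⁽¹²⁾, Chapter 3), if a real vector $x\ne0$ has at most $a-1$ sign changes, then $P_sx$ has at most $a-1$ sign changes and at most $a-1$ zeros. Consequently $P_sC_a\subset C_a$, and $P_s$ annihilates no nonzero vector of $C_a$. The projectivization of $P_sC_a$ is thus a compact set whose points have at most $a-1$ zero coordinates.

For $|A|=a$, let $W(s,A)$ be the variety of partial chains $(y^{s+1},\dots,y^t)$ with $y^{s+1}\in\mathbb P(P_s\mathbb C^A)$. We prove by induction on $a$ that
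$$\dim W(s,A)\le a-1.\tag{5}$$
A partial chain without singular times is determined by $y^{s+1}$, so these satisfy the bound.

Consider those whose first singular time is $s'$, with zero set $A'$ of size $a'$. Their points $y^{s'}$ lie in the projectivization of $P_{s'-1}C_a$, so $a'<a$. The closure of the set of these points is a projective variety inside the same compact set. Its dimension is less than $a-a'$, for otherwise it would meet $a-a'$ further coordinate hyperplanes in a point with $a$ zeros. By Lemma 1, $y^{s'}$ determines the preceding terms up to finitely many choices. The following terms lie in $W(s',A')$. The total dimension is at most $(a-a'-1)+(a'-1)$, which proves (5).

Now take full chains with first singular time $s$ and zero set $A$. The point $y^s$ ranges over a space of dimension $d-a$. By Lemma 1 and (5), these chains have dimension at most $(d-a)+(a-1)=d-1$.

The set of all chains is an intersection of $t-1$ subvarieties of codimension $d$ in $(\mathbb P^d)^t$, so each of its components has dimension at least $d$. Hence it is the closure of the set of chains without singular times. That set is the graph of a morphism, and the intersection is transversal along it. The class of the variety of chains is therefore
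$$\prod_{s<t}\ \sum_{q=0}^d(\deg_q\varphi_s)\,H_s^qH_{s+1}^{d-q}.\tag{6}$$
Multiplying by $H_1^{d-q}H_t^q$ gives $\deg_q(\varphi_{t-1}\circ\dots\circ\varphi_1)=\prod_{s<t}\deg_q\varphi_s$. ∎

We turn to computation with rational numbers. Coprime polynomials can take values with large common divisors, so a further argument is needed. Suppose that:

(III). $P$ and $c$ are rational, and some nonnegative matrix with pattern exactly $G$ has the sums $c$.

Then for all $v>0$ the sequence $x^t$ converges to one matrix $x^*$, obtained from $P$ by positive scaling of rows and columns (see ⁽¹⁾, ⁽¹⁴⁾). By (I), the ratios of the multipliers are monomials in the $x_{ij}^t/p_{ij}$. So $T^k[Pv]$ tends to a positive fixed point $y^*$.

In logarithmic coordinates, the derivative of a cycle at $y^*$ is the product of the stochastic matrices $(x^*_{ij}/c_i)$ and $(x^*_{ij}/c_j)^{\mathsf T}$. It is similar to $\hat x\hat x^{\mathsf T}$, where $\hat x_{ij}=x_{ij}^*/\sqrt{c_ic_j}$. This matrix has rank $r$, and its top eigenvalue 1 is simple by (I). Its other nonzero eigenvalues
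$$\sigma_1,\dots,\sigma_d\in(0,1)$$
are those of the derivative of $T$ at $y^*$, which is diagonalizable.

We say that a property holds for **almost all** $v$ if it fails for only $o(R^n)$ of the vectors in $\{1,\dots,R\}^n$. The next lemma uses normal forms in the manner of ⁽¹⁵⁾.

**Lemma 2.** *Assume (III). For each hypersurface $Z\subset\mathbb P(L_1)$, the orbit of $[Pv]$ never meets $Z$, for almost all $v$. If the $\sigma_i$ are multiplicatively independent, then for almost all $v$ the orbit meets every hypersurface only finitely often.*

**Proof.** By the Poincaré–Dulac theorem ⁽¹⁶⁾, there are holomorphic coordinates $w$ near $y^*$ in which $T=\sigma U$. Here $\sigma=\operatorname{diag}(\sigma_i)$, and $U$ is a unipotent triangular polynomial map commuting with $\sigma$. In particular $U^kw$ is a polynomial in $k$ and $w$.

Let $F$ be a local equation of $Z$. Give the monomial $w^\alpha$ the weight $\sigma^\alpha$. Let $F_\beta$ be the part of $F$ of greatest weight $\beta$, and let all other weights be at most $\beta'<\beta$. Choose $\theta\in(0,1)$ with $(\beta')^\theta<\beta$. The $i$-th coordinate of $T^kw$ is $o(\sigma_i^{\theta k})$, so uniformly for small $w$,
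$$F(T^kw)=\beta^k\bigl(F_\beta(U^kw)+o(1)\bigr)=\beta^kk^e\bigl(g(w)+o(1)\bigr),$$
with an integer $e\ge0$ and a nonzero polynomial $g$.

Suppose the orbit of a positive $v$ avoids $Z$ and reaches a small $w$ with $g(w)\ne0$. By this formula, all nearby orbits also avoid $Z$. The remaining $v$ lie in countably many zero sets of analytic functions. None of these functions vanishes on an open set, since the maps $v\mapsto T^k[Pv]$ are dominant.

The vectors whose orbits meet $Z$ thus lie in a relatively closed cone of measure zero. Its closure in the unit cube has Jordan measure zero, which gives the first assertion.

If the $\sigma_i$ are independent, then $U$ is the identity and $g$ is a monomial for every $Z$. It then suffices that the orbit reach a small $w$ with $w_1\cdots w_d\ne0$. This holds on an open cone of full measure. ∎

Let $h(y)$ be the logarithm of the largest absolute value of the coprime integer coordinates of a rational projective point. The following inequality comes from a theorem of Xie ⁽¹⁷⁾. Matsuzawa and Xie ⁽¹⁸⁾ used it to find algebraic points whose heights grow at nearly the maximal rate, and we follow their idea. We include a proof of the case needed.

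**Lemma 3.** *Let $P$, $c$ be rational and $\lambda>1$. There is $\mu\in(1,\lambda)$ with the following property. For every $\kappa\in(1,\lambda)$ and every sufficiently large $s$, there are a hypersurface $Z$ and a constant $C$ such that*
$$h(T^{2s}y)\ge\kappa^sh(T^sy)-(\lambda\mu)^sh(y)-C\tag{7}$$
*for all rational $y\notin Z$.*

**Proof.** The ratios $\mu_q=\lambda_q/\lambda_{q-1}$ are nonincreasing. Put $\mu_{d+1}=0$, let $a$ be the last index with $\mu_a=\lambda$, and choose $\mu\in(1,\lambda)$ with $\mu\ge\mu_{a+1}$.

Let $X$ be the closure of the set of triples $(y,T^sy,T^{2s}y)$, with hyperplane classes $H_0,H_1,H_2$. Put $B=\lfloor(\lambda\mu)^s\rfloor$ and $N=H_2+BH_0$. On $X$,
$$N^d\ge B^{d-a}\deg_aT^{2s}\ge B^{d-a}\lambda_a^{2s}.$$
The variety $X$ is a component, of the expected dimension, of the intersection of two copies of the graph of $T^s$. In a product of projective spaces the other components contribute nonnegatively to the intersection class (⁽¹⁹⁾, §12.2). Computing that class as in (6), we get
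$$H_0^{d-1-q}H_1H_2^q\le\deg_{q+1}T^s\cdot\deg_qT^s=e^{o(s)}(\lambda_{q+1}\lambda_q)^s.$$
The quantity $\lambda_{q+1}\lambda_q(\lambda\mu)^{-q}$ is greatest at $q=a-1$. Hence
$$N^{d-1}H_1\le e^{o(s)}B^{d-a}(\lambda_a\lambda_{a-1})^s\le e^{o(s)}\lambda^{-s}N^d.$$

Siu's criterion (⁽¹¹⁾, Theorem 2.2.15) says that a difference $N-N'$ of nef divisors is big if $N^d>dN^{d-1}N'$. So for large $s$ a multiple of $N-\lceil\kappa^s\rceil H_1$ is linearly equivalent to an effective divisor. The height associated with an effective divisor is bounded below off its support. This gives (7). ∎

For a positive integer vector $v$, let $\ell_k(v)$ be the total number of binary digits in the entries of $x^{2k}$, written as reduced fractions.

**Theorem 4.** *Under conditions (I)–(III):*

1. *$\limsup\ell_k(v)^{1/k}\le\lambda$ for all $v$.*
2. *For each $\varepsilon>0$, $\liminf\ell_k(v)^{1/k}\ge\lambda-\varepsilon$ for almost all $v$.*
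3. *If $\sigma_1,\dots,\sigma_d$ are multiplicatively independent, then $\lim\ell_k(v)^{1/k}=\lambda$ for almost all $v$.*

**Proof.** Put $y=[Pv]$. The matrix $x^{2k}$ and the point $T^{k-1}y$ are fixed rational functions of each other. So $\ell_k$ and $1+h(T^{k-1}y)$ have a ratio bounded above and below. For each $s$ and all positive rational points $y'$,
$$h(T^sy')\le(\deg_1T^s)\,h(y')+C_s.\tag{8}$$
Iterating (8) and then letting $s\to\infty$ proves assertion 1. For the other assertions we may assume $\lambda>1$.

Choose $\sqrt{\lambda\mu}<\nu<\kappa<\lambda$. Take $s$ so large that Lemma 3 applies and $\kappa^s\ge2\nu^s+1$. Put $h_k=h(T^{ks}y)$. By Lemma 2, for almost all $v$ inequality (7) holds along the whole orbit. For such $v$, the inequalities $h_{k+1}\ge\nu^sh_k$ and $h_{k+1}\ge\max(C,1)$ imply
$$h_{k+2}\ge\bigl(\kappa^s-(\lambda\mu/\nu)^s-1\bigr)h_{k+1}\ge\nu^sh_{k+1}.\tag{9}$$

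To start the induction, write $T^s[Pv]=[F_0(v):\dots:F_d(v)]$ with coprime integer forms of degree $D\ge\lambda^s$. Their common zeros have codimension at least 2. By Ekedahl's sieve ⁽²⁰⁾, the upper density of those $v$ for which the values have a common prime factor greater than $b$ tends to 0 as $b\to\infty$. For a fixed prime $\pi$, the density of those $v$ with $\pi^e\mid F_0(v)$ tends to 0 as $e\to\infty$.

Hence, outside an arbitrarily small proportion of $\{1,\dots,R\}^n$, the greatest common divisor of the values is bounded and $|F_0(v)|$ is at least a constant times $R^D$. For these $v$,
$$h_1\ge\lambda^s\log R-O(1),\qquad h_0\le\log R+O(1).$$
So the induction starts for almost all $v$. Together, (8) and (9) give $\liminf\ell_k^{1/k}\ge\nu$. This proves assertion 2.

Under the hypothesis of assertion 3, almost all $v$ satisfy $h_{k+1}\ge\nu^sh_k$ for all $k$, have $h_k\to\infty$, and have orbits that meet each hypersurface finitely often. Fix such a $v$. Given $\nu<\nu'<\kappa'<\lambda$, apply Lemma 3 with $\kappa'$ and a large multiple $s'$ of $s$. The heights $h'_k=h(T^{ks'}y)$ satisfy $h'_{k+1}\ge\nu^{s'}h'_k$. For all large $k$, inequality (7) therefore gives
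$$h'_{k+2}\ge\bigl((\kappa')^{s'}-\nu^{s'}-1\bigr)h'_{k+1}\ge(\nu')^{s'}h'_{k+1}.$$
Thus $\liminf\ell_k^{1/k}\ge\nu'$ for every $\nu'<\lambda$. ∎

The Kawaguchi–Silverman conjecture ⁽²¹⁾ predicts the rate $\lambda$ for every Zariski dense orbit. We do not prove this stronger statement.

**Remark.** The hypothesis of assertion 3 is usually satisfied. Fix rational sums $c$ with equal totals over $I$ and $J$. Then it holds for all but $o(R^{mn})$ of the matrices $P$ with entries in $\{1,\dots,R\}$.

Indeed, let $m\le n$, say. For a complex matrix $x$ with sums $c$, the matrix $\hat x$ is, in fixed orthonormal bases, the direct sum of $(1)$ and an arbitrary $(m-1)\times(n-1)$ matrix $Y$. The pairs $(P,x)$ in which $x$ has no zero entry and $P$ is a scaling of $x$ form an irreducible variety of dimension $mn$. It dominates the space of matrices $P$.

Keep the pairs for which $YY^{\mathsf T}$ has distinct nonzero eigenvalues, and adjoin an ordering $\sigma$ of them. The resulting variety is defined over $\mathbb Q$. It is irreducible, because $Y=O_1\Delta O_2$ with $O_1,O_2$ complex special orthogonal and $\Delta$ diagonal, $\Delta_{ii}^2=\sigma_i$. The discarded pairs lie over a proper algebraic set of matrices $P$.

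By the density form of Hilbert's irreducibility theorem (⁽²²⁾, Chapter 3), for all but $o(R^{mn})$ matrices the fibre is one Galois orbit. The group of exponents $\alpha$ with $\sigma^\alpha=1$ is then invariant under permutations. If it were nonzero, some nontrivial power of a ratio $\sigma_i/\sigma_j$ or of the product $\sigma_1\cdots\sigma_d$ would equal 1. This is impossible for distinct numbers in $(0,1)$.

We close with some examples.

1\. Suppose that no row or column has its support inside that of another. Then $Q=0$. The degree of $u_i^t$ in $v_j$ is the number of walks of length $t$ from $j$ to $i$, and $\lambda$ is the squared spectral norm of the 0–1 matrix of the pattern. For passenger flows among $n\ge3$ districts, with only trips inside a district excluded, this gives $\lambda=(n-1)^2$.

2\. Let $m=n\ge3$, and let $p_{ij}>0$ exactly when $j\le i$. Take a null vector of the matrix in (4) with $z>1$. Let $\xi_i$ be the sum of its row coordinates from $i$ to $n$, and $\eta_i$ the sum of its column coordinates from 1 to $i$. Then
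$$z^2\xi_i-(z^2-1)\xi_{i+1}=z\eta_i,\qquad z^2\eta_i-(z^2-1)\eta_{i-1}=z\xi_i,\qquad \xi_{n+1}=\eta_0=0.$$
Put $1/z=2\sin(\theta/2)$. Up to a factor, $\xi_i=\sin((n+1-i)\theta)$ and $\eta_i=\cos((n-i-\frac12)\theta)$. The least positive $\theta$ with $\eta_0=0$ is $\pi/(2n-1)$. Therefore
$$\lambda=\Bigl(2\sin\frac{\pi}{4n-2}\Bigr)^{-2}.$$
For $n=3$ this is the square of the golden ratio.

3\. Let $P$ be positive and satisfy (II). One parallel step of arithmetic at most doubles the degree of a rational function (cf. ⁽²³⁾). A circuit of depth $\delta$ computing $u^{2k}$ from $v$ therefore has $n2^\delta\ge\deg_1T^k\ge\lambda^k$. By Theorem 2,
$$\delta\ge k\log_2\bigl((m-1)(n-1)\bigr)-\log_2n.$$
Formulas (1) have depth $k(\log_2mn+O(1))$. So for large matrices no exact reorganization is appreciably faster in parallel, even if $P$ has rank 2.

Now take $p_{ij}=\exp(-(\alpha_i-\beta_j)^2)$, with increasing real $\alpha_i$, $\beta_j$ and $m=n$. All minors are positive. Strassen's degree bound ⁽²⁴⁾ says that a map computed with $N$ nonscalar multiplications and divisions has a graph of degree at most $2^N$. Restricting $v$ to a general affine $q$-plane and imposing $q$ general homogeneous linear equations on $Pu^{2k}$ leaves $\deg_qT^k$ isolated points. By Theorem 3, every computation of $u^{2k}$ has
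$$N\ge2k\log_2\binom{n-1}{\lfloor(n-1)/2\rfloor}=k\bigl(2n-\log_2n-O(1)\bigr).$$
The relaxation method itself uses $2nk$ such operations.
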